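\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}

\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\mypar}[1]{\smallskip\noindent\textbf{\emph{#1}}}

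\begin{document}

\title{Asymptotic Sufficiency of Discretely Sampled Predictors\\ in Robust Functional Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A basic question in functional regression is how finely the predictors must be sampled before the recorded values are as good as the complete curves. Existing answers compare rates of convergence. This paper answers the question in the sense of Le Cam, that is, for all decision problems with bounded loss at once. We consider $n$ centered predictors on a $d$-dimensional domain, recorded without noise on a common grid of $p$ points. The coefficient function lies in a Sobolev ball of order $m>d/2$, the covariance has Sobolev order $\nu>d/2$, and the error density belongs to a class containing the Cauchy, Laplace and Huber densities. For Gaussian predictors with known covariance, a regular grid is asymptotically sufficient if and only if $p$ grows faster than
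\[
\max\Big\{ n^{\frac{d}{2m+2\nu}},\ n^{\frac{d}{2m+2\nu+d}\left(1+\frac{d}{4\nu}\right)} \Big\},
\]
and no other placement of the points does better. The positive half extends to non-Gaussian predictors of known law with equivalent moments. For the Wiener process and $m=2$ the threshold is $n^{5/28}$, although $n^{1/7}$ points already give the optimal rate. For Gaussian predictors the same threshold applies when the error law is only known to lie in a gross-error neighborhood of the standard normal, and above it Huber's density is asymptotically least favorable for every bounded loss. If the covariance is unknown as well and $4(m+\nu)>5d$, the exact threshold for attaining all complete-data minimax risks becomes $n^{d/(2\nu)}$.
\end{abstract}

\section{Introduction}

Curves, images and spatial fields now serve routinely as explanatory variables, and the standard tool for relating them to a scalar response is the functional linear model \citep{RS05}. In its centered form, the model states that
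\begin{align}
\label{eq:FLM}
Y_i = \int_{\cI} X_i(\bt)\beta(\bt) \dd \bt + \epsilon_i, \quad (i=1,\ldots,n),
\end{align}
where the $X_i$ are independent copies of a random field $X$ on $\cI\subset\R^d$, the errors $\epsilon_i$ are i.i.d.\ and independent of the $X_i$, and $\beta$ is an unknown coefficient function. Optimal rates for completely observed predictors were obtained by \citet{HH07} and \citet{CY12}, among others. In practice, however, only the values $X_i(\bt_1),\ldots,X_i(\bt_p)$ are available, and the errors may be far from Gaussian.

The effect of discretization has been studied by \citet{CKS09}, \citet{Kato12} and \citet{ZYZ23}. \citet{KN23}, whose work is our starting point, treated discretization and heavy tails together. For predictors that are H\"older continuous of order $\kappa$ in mean square and for $\beta$ of Sobolev order $m$, their thin-plate spline M-estimators converge on regular grids at the rate $n^{-m/(2m+d)}+p^{-\kappa/d}$, up to logarithms. They concluded that there is a threshold for $p$ beyond which the discretization may be disregarded. More recently, \citet{YY26} found the minimax rate and its phase transition for noisy observations at random, subject-specific points, and \citet{Sph26} gave grid sizes that suffice for the minimax rate with noisy observations on a regular grid.

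All of these results concern the rate of one risk. They leave open whether the grid can be disregarded for tests, confidence sets, linear functionals or exact constants. The natural formulation of this question is due to \citet{LeCam86}: the grid is asymptotically sufficient if complete curves can be simulated from the recorded data, without knowledge of $\beta$, up to a vanishing error in total variation. Results of this type were proved for non-parametric regression by \citet{BL96} and \citet{Reiss08}, and for non-Gaussian errors by \citet{GN02}. The work closest to ours is that of \citet{Meister11}, who showed that \eqref{eq:FLM} is asymptotically equivalent to a white noise inverse problem when the curves are completely observed, their distribution is known and the errors are Gaussian.

This paper determines the exact threshold for asymptotic sufficiency of a common, noise-free grid, for Gaussian predictors whose covariance is known and of a given Sobolev order. The threshold is polynomially larger than the number of points that yields the optimal rate. Moreover, when $\beta$ is smoother than the covariance it is not the threshold suggested by \citet{BL96}, at which the functions invisible to the grid become undetectable. A second and stricter obstruction appears: small losses of information in many coordinates add up. Sufficiency above the threshold also holds for a broad class of non-Gaussian predictors, and no moments of the errors are needed.

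We then let the error distribution range over a gross-error neighborhood. \citet{Huber64} identified the member of this neighborhood that is least favorable for the asymptotic variance of a location estimate. For Gaussian predictors we show that the same distribution is asymptotically least favorable for \emph{every} bounded decision problem about $\beta$, even under asymmetric contamination, and that the threshold is unchanged. Finally, we find the larger threshold that applies when the covariance is unknown too, under a smoothness condition that always holds for $d\le 2$.

The paper is organized as follows. Section~\ref{sec:2} describes the assumptions and the experiments to be compared. Section~\ref{sec:3} states and discusses the main results, and Section~\ref{sec:4} comments on their limits. All proofs are in the Appendix.

\section{Statistical Experiments for Functional Regression}
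\label{sec:2}

\subsection{The Model and the Assumptions}

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $\cL^2(\cI)$, and $|\cdot|$ for Euclidean norms. For $s\in\R$, $\cH^s(\R^d)$ is the Sobolev space with squared norm $\int(1+|\omega|^2)^s|\widehat g(\omega)|^2\dd\omega$. The space of restrictions to $\cI$ is $\cH^s(\cI)$, with quotient norm $\|\cdot\|_s$ and inner product $\langle\cdot,\cdot\rangle_s$. For a fixed $R>0$, the parameter space is
\[
\cB=\{\beta\in\cH^m(\cI):\|\beta\|_m\le R\}.
\]

For a random variable $U$ put $\|U\|_{\PP}=(\E U^2)^{1/2}$, and let $\cS$ be the closed linear span of $\{X(\bt)\}$ in this norm. The reproducing kernel Hilbert space $\HH$ of $X$ consists of the functions $g_U(\bt)=\E\{UX(\bt)\}$, $U\in\cS$, with $\|g_U\|_{\HH}=\|U\|_{\PP}$. Our assumptions are the following.

\begin{enumerate}[label=(A\arabic*), ref=(A\arabic*)]
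\item \label{A1} The set $\cI$ is bounded, open and connected with a Lipschitz boundary, and $2m>d$.
\item \label{A2} The process $X$ is centered, and its paths and covariance function are continuous on the closure of $\cI$. There exist $\nu>d/2$ and $L<\infty$ such that $\mathcal{C}_c^\infty(\cI)\subset\HH\subset\cH^\nu(\cI)$ and
\[
\|g\|_\nu\le L\|g\|_{\HH}\quad (g\in\HH),\qquad \|g\|_{\HH}\le L\|g\|_{\cH^\nu(\R^d)}\quad (g\in\mathcal{C}_c^\infty(\cI)).
\]
\item \label{A3} For every $q\ge2$ there is a $C_q$ such that $\E|U|^q\le C_q\|U\|_{\PP}^q$ for all $U\in\cS$.
\item \label{A4} The errors have density $f=e^{-\rho}$, where $\rho$ is locally absolutely continuous with derivative $\psi(x)=c_fx+\psi_1(x)$, $c_f\ge0$, and $\psi_1$ has bounded variation on $\R$.
\end{enumerate}

Assumption~\ref{A2} is a condition of Sacks--Ylvisaker type \citep[cf.][]{RWW95}. It fixes the roughness of $X$ but requires neither stationarity nor any knowledge of eigenfunctions. It holds with $\nu=1$ for the Wiener process, the Brownian bridge and the Ornstein--Uhlenbeck process. It also holds for stationary Gaussian fields with spectral density of order $(1+|\omega|^2)^{-\nu}$, such as Mat\'ern fields. If $\nu=\kappa+d/2$ with $\kappa<1$, it implies the H\"older condition of \citet{KN23}. Assumption~\ref{A3} holds for all Gaussian processes, and for processes whose standardized Karhunen--Lo\`eve scores are independent with uniformly bounded moments of each order.

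Assumption~\ref{A4} covers every density $e^{-\rho}$ with $\rho$ convex and Lipschitz, hence the models behind the $L_1$, quantile, logistic and Huber losses. It also covers the Gaussian and all Student densities, so the errors need not have a mean. The Fisher information $I_f=\E\{\psi^2(\epsilon_1)\}$ is finite and positive under \ref{A4}.

The points $\bt_1,\ldots,\bt_p\in\cI$ are deterministic and may change with $n$. Their fill distance is
\[
h=\sup_{\bt\in\cI}\min_{1\le j\le p}|\bt-\bt_j|.
\]
We call a sequence of grids \emph{regular} if $h=O(p^{-1/d})$. The quasi-uniform grids of \citet{KN23} are regular.

\subsection{Comparison of the Experiments}

Let $\cE=(\PP_\beta)_{\beta\in\cB}$ and $\cE'=(\PP'_\beta)_{\beta\in\cB}$ be two experiments, and let $\TV\in[0,1]$ denote the total variation distance. The deficiency and the Le Cam distance are
\[
\delta(\cE,\cE')=\inf_{\mathsf K}\sup_{\beta\in\cB}\TV(\mathsf K\PP_\beta,\PP'_\beta),\qquad \Delta(\cE,\cE')=\max\{\delta(\cE,\cE'),\delta(\cE',\cE)\},
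\]
where $\mathsf K$ ranges over Markov kernels. For any loss with values in $[0,1]$, the risk function of any procedure in $\cE'$ can thus be reproduced in $\cE$ with an error arbitrarily close to $\delta(\cE,\cE')$.

We denote by $\cE_{n,\infty}$ the experiment of observing $(X_i,Y_i)_{i\le n}$ from \eqref{eq:FLM}, and by $\cE_{n,p}$ that of observing $(X_i(\bt_1),\ldots,X_i(\bt_p),Y_i)_{i\le n}$. To define their Gaussian counterpart, put
\[
Ab=\langle X,b\rangle\in\cS,\qquad \|b\|_\Gamma=\|Ab\|_{\PP},
\]
so that $\|\cdot\|_\Gamma$ is the usual prediction norm. Regard $A$ as an operator on $\cH^m(\cI)$. Let $\mu_1\ge\mu_2\ge\ldots>0$ be the eigenvalues of $T=A^*A$, and let $e_1,e_2,\ldots$ be its orthonormal eigenfunctions. For $I>0$, the experiment $\cG_n(I)$ consists of observing
\begin{align}
\label{eq:seq}
W_j=\mu_j^{1/2}\langle\beta,e_j\rangle_m+(nI)^{-1/2}Z_j,\quad(j=1,2,\ldots),
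\end{align}
with independent standard Gaussian $Z_j$.

\section{Asymptotic Properties}
\label{sec:3}

\subsection{The Threshold without Contamination}

In this subsection the distributions of $X$ and $\epsilon_1$ are fixed and known. Throughout the paper we use the notation
\begin{align}
\label{eq:pstar}
r=m+\nu,\qquad k_n=n^{\frac{d}{2r+d}},\qquad \tau_n=n^{-\frac{r}{2r+d}},\qquad p_n^\star=\max\Big\{n^{\frac{d}{2r}},\ k_n^{1+\frac{d}{4\nu}}\Big\}.
\end{align}
The second term of the maximum is the larger one exactly when $m>\nu$. Lemmas~\ref{lem:1} and~\ref{lem:2} in the Appendix give $\mu_j\asymp j^{-2r/d}$, so $\tau_n$ is the familiar optimal rate for complete curves \citep{CY12} and $k_n$ is the effective number of parameters. We first record how many points suffice for this rate.

\begin{prop}
\label{prop:1}
Suppose that \ref{A1}--\ref{A3} hold and $h\to0$. Then there is an estimator in $\cE_{n,p}$ such that $\|\widehat\beta_n-\beta\|_\Gamma=O_{\PP}(\tau_n+h^r)$, uniformly in $\beta\in\cB$.
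\end{prop}

A regular grid with $p\asymp k_n$ points therefore gives the complete-data rate. Our main results show that the grid becomes harmless only at the larger order $p_n^\star$.

\begin{theorem}
\label{thm:1}
Suppose that \ref{A1}--\ref{A4} hold and $h^dp_n^\star\to0$. Then
\[
\Delta(\cE_{n,p},\cE_{n,\infty})\to0\quad\text{and}\quad\Delta(\cE_{n,p},\cG_n(I_f))\to0.
\]
\end{theorem}

\begin{theorem}
\label{thm:2}
Suppose that \ref{A1}, \ref{A2} and \ref{A4} hold and that $X$ is Gaussian. Then the following statements hold for any placement of the $p$ points.
\begin{enumerate}[label=$(\roman*)$]
\item If $p=O(p_n^\star)$, then $\liminf_n\delta(\cE_{n,p},\cE_{n,\infty})>0$.
\item If $p=o(p_n^\star)$, then $\delta(\cE_{n,p},\cE_{n,\infty})\to1$.
\end{enumerate}
\end{theorem}

Applying Theorem~\ref{thm:2} along subsequences, we obtain a characterization with no logarithmic gap.

\begin{cor}
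\label{cor:1}
Under the conditions of Theorem~\ref{thm:2}, regular grids satisfy $\Delta(\cE_{n,p},\cE_{n,\infty})\to0$ if and only if $p/p_n^\star\to\infty$.
\end{cor}

The two terms of $p_n^\star$ have different origins. For any $p$ points, $\cB$ contains a function of prediction norm of order $p^{-r/d}$ for which $\langle X,\beta\rangle$ is uncorrelated with all the recorded values. Complete curves can determine the sign of this function unless $np^{-2r/d}\to0$, which gives the first term. The second term comes from directions that the grid sees well. In each of about $k_n$ coordinates the grid loses a fraction $(k_n/p)^{2\nu/d}$ of the information. This does not affect rates, but the squared error in $k_n$ coordinates is concentrated to within a relative error $k_n^{-1/2}$. The loss is therefore noticeable unless $k_n^{1/2}(k_n/p)^{2\nu/d}\to0$.

The proof turns this into a concrete problem, that of covering these coordinates by a ball of prescribed radius. For $m>\nu$ and $p=o(p_n^\star)$, complete curves achieve average coverage tending to one under a suitable prior. Every procedure based on the grid has average coverage tending to zero, even when $p$ is far larger than $k_n$.

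Above the threshold, the errors matter only through $I_f$ and the predictor only through its covariance. For instance, $n$ discretized curves with standard Cauchy errors are asymptotically worth exactly as much as $n$ complete curves with $N(0,2)$ errors.

\subsection{The Threshold with Contamination}

From the point of view of robustness, the error density should not be taken as known. Let $\Phi$ and $\varphi$ be the standard Gaussian distribution function and density. For a fixed $\alpha\in(0,1)$, let the error distribution $F$ range over
\[
\mathcal F_\alpha=\{(1-\alpha)\Phi+\alpha F':F'\ \text{is a probability distribution on}\ \R\}.
\]
The contamination $F'$ need not be symmetric or have a density. Let $\gamma>0$ solve $2\varphi(\gamma)/\gamma-2\Phi(-\gamma)=\alpha/(1-\alpha)$, and define
\[
\psi_\alpha(x)=\max\{-\gamma,\min(x,\gamma)\},\qquad f_\alpha(x)=\frac{1-\alpha}{\sqrt{2\pi}}\exp\Big\{-\int_0^x\psi_\alpha(u)\dd u\Big\}.
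\]
The density $f_\alpha$ of \citet{Huber64} belongs to $\mathcal F_\alpha$, satisfies \ref{A4} and has Fisher information $I_\alpha=(1-\alpha)\{2\Phi(\gamma)-1\}$.

By a \emph{loss} we mean a measurable function $\ell:\cB\times\mathcal A\to[0,1]$, where $\mathcal A$ is any standard Borel space of actions. Decision rules $\widehat a$ may be randomized. Let $\mathcal R_n(\ell,X)$ be the minimax risk over $\cB$ in $\cG_n(I_\alpha)$, which depends on $X$ through $T$. For a class $\mathcal C$ of predictor distributions, define
\begin{align}
\label{eq:reg}
\Reg_{n,p}(\mathcal C)=\sup_\ell\ \inf_{\widehat a}\ \sup_{X\in\mathcal C}\Big[\sup_{\beta\in\cB,\,F\in\mathcal F_\alpha}\E\{\ell(\beta,\widehat a)\}-\mathcal R_n(\ell,X)\Big],
\end{align}
where $\widehat a$ uses only the responses and the grid values.

\begin{theorem}
\label{thm:3}
Suppose that \ref{A1} and \ref{A2} hold and that $X$ is Gaussian with known covariance.
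\begin{enumerate}[label=$(\roman*)$]
\item If $h^dp_n^\star\to0$, there is a Markov kernel, depending on neither $\beta$ nor $F$, that transforms the discretely sampled data into $\cG_n(I_\alpha)$ with a total variation error tending to zero uniformly on $\cB\times\mathcal F_\alpha$. Moreover,
\[
\sup_\ell\Big|\inf_{\widehat a}\sup_{\beta\in\cB,\,F\in\mathcal F_\alpha}\E\{\ell(\beta,\widehat a)\}-\mathcal R_n(\ell,X)\Big|\to0.
\]
This limit holds whether $\widehat a$ uses the grid values or the complete curves, and also with $\mathcal F_\alpha$ replaced by $\{f_\alpha\}$.
\item If $p=O(p_n^\star)$, then $\liminf_n\Reg_{n,p}(\{X\})>0$ for any placement of the points.
\end{enumerate}
\end{theorem}

Part $(i)$ says that an analyst who sees only the grid and knows nothing of $F'$ does asymptotically as well, in the worst case, as one who sees complete curves and is told that the error density is $f_\alpha$. The kernel is built from Huber's score $\psi_\alpha$ and is the same for all losses. Since the convergence is uniform in $\ell$, the loss may depend on $n$. Hence exact minimax results for \eqref{eq:seq} with bounded loss, such as error probabilities of tests or coverage probabilities of balls, carry over to the robust problem.

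\subsection{The Threshold with Unknown Covariance}

The preceding kernels use the covariance of $X$ to account for the unobserved part of each curve. Our last result gives the price of not knowing it. Let $\mathcal C_L$ be the class of all Gaussian processes satisfying \ref{A2} with given $\nu$ and $L$.

\begin{theorem}
\label{thm:4}
Suppose that \ref{A1} holds and that $\mathcal C_{L/2}$ is not empty.
\begin{enumerate}[label=$(\roman*)$]
\item If $4(m+\nu)>5d$ and $nh^{2\nu}\to0$, then $\Reg_{n,p}(\mathcal C_L)\to0$.
\item If $p=O(n^{d/(2\nu)})$, then $\liminf_n\Reg_{n,p}(\mathcal C_L)>0$ for any placement of the points.
\end{enumerate}
\end{theorem}

We take $m$ to be an integer, as is customary for thin-plate splines, so the side condition in $(i)$ follows from \ref{A1} and \ref{A2} whenever $d\le2$. Under that condition, regular grids attain the complete-data minimax risks of all losses, with both the covariance and the contamination unknown, if and only if $p/n^{d/(2\nu)}\to\infty$. This threshold does not involve $m$ and is always of smaller order than $n$.

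Table~\ref{tab:1} gives three examples. For comparison, the two terms in the bound of \citet{KN23} balance at $p\asymp n^{4/5}$ in the second row and at $p\asymp n^{4/3}$ in the third. Their bound concerns a specific estimator and holds under a weaker assumption on the covariance.

\begin{table}[ht]
\centering
\caption{Grid sizes in three examples. The first is sufficient and the other two are exact thresholds.}
\label{tab:1}
\smallskip
\begin{tabular}{lccc|ccc}
 & & & & Optimal rate, & All losses, & All losses,\\
Gaussian predictor & $d$ & $\nu$ & $m$ & known cov. & known cov. & unknown cov.\\ \hline
Wiener process & 1 & 1 & 1 & $n^{1/5}$ & $n^{1/4}$ & $n^{1/2}$\\
Wiener process & 1 & 1 & 2 & $n^{1/7}$ & $n^{5/28}$ & $n^{1/2}$\\
Exponential covariance & 2 & $3/2$ & 2 & $n^{2/9}$ & $n^{8/27}$ & $n^{2/3}$
\end{tabular}
\end{table}

\section{Concluding Remarks}
\label{sec:4}

Our results separate three requirements on a grid: that it preserve the rate of convergence, that it preserve all the information about $\beta$, and that it do so when the covariance is unknown. They describe what the data permit. We do not claim that estimators based on Riemann sums attain these thresholds.

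Several restrictions remain. We have assumed centered predictors, no intercept and a common grid without measurement error. The contamination affects the errors only, and its level and the scale of the Gaussian component are known. Theorems~\ref{thm:2}--\ref{thm:4} are proved for Gaussian predictors. For other processes, non-linear functions of the recorded values may carry additional information, and it would be interesting to know for which of them $p_n^\star$ is still necessary.

\appendix
\section{Appendix: Proofs of the Theoretical Results}

The letters $c$ and $C$ denote positive constants that may change from line to line and do not depend on $n$, $\beta$ or the grid. The letter $Z$ denotes a standard Gaussian vector, or white noise, independent of everything else. We write $\approx$ between two distributions, or random elements, whose total variation distance tends to zero uniformly in the parameters under consideration. Since $m,\nu>d/2$, we have for some $c>0$
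\begin{align}
\label{eq:orders}
\tau_n^2=k_n/n=k_n^{-2r/d},\qquad \tau_n=o(n^{-1/3}),\qquad k_n\le p_n^\star\le n^{1/2-c}.
\end{align}
Let $P$ be the orthogonal projection of $\cS$ onto the span of $X(\bt_1),\ldots,X(\bt_p)$. We have $\E\{UAb\}=\langle g_U,b\rangle$, and $PU=0$ exactly when $g_U$ vanishes on the grid. Hence
\begin{align}
\label{eq:dual}
\|b\|_\Gamma=\sup_{\|g\|_{\HH}\le1}\langle g,b\rangle,\qquad \|(\Id-P)Ab\|_{\PP}=\sup_{\|g\|_{\HH}\le1,\ g(\bt_1)=\cdots=g(\bt_p)=0}\langle g,b\rangle.
\end{align}

\subsection{Auxiliary Results on Sobolev Spaces}

We use four known facts. The first three hold for any domain satisfying \ref{A1}.
\begin{enumerate}[label=(F\arabic*), ref=(F\arabic*)]
\item \label{F1} For $s>0$, the embedding $E_s:\cH^s(\cI)\to\cL^2(\cI)$ has singular values $O(j^{-s/d})$ \citep[Section 3.3]{ET96}.
\item \label{F2} There is a linear extension operator that is bounded from $\cH^s(\cI)$ to $\cH^s(\R^d)$ for all $s\in\R$ simultaneously \citep{Rychkov99}.
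\item \label{F3} If $\nu>d/2$, $h$ is small enough and $g\in\cH^\nu(\cI)$ vanishes on a set with fill distance at most $h$, then $\|g\|\le Ch^\nu\|g\|_\nu$ \citep{ALT07}.
\item \label{F4} Let $E$ be a bounded operator between Hilbert spaces, and let $S_1$ and $S_2$ be bounded non-negative operators with $\|S_2Ex\|\le C\|S_1x\|$ for all $x$. Then $\|S_2^\theta Ex\|\le C^\theta\|E\|_{\op}^{1-\theta}\|S_1^\theta x\|$ for $\theta\in(0,1)$ \citep{Kato61}.
\end{enumerate}

\begin{lemma}
\label{lem:1}
Under \ref{A1} and \ref{A2}, the following hold with constants that depend on $X$ only through $\nu$ and $L$.
\begin{enumerate}[label=\Alph*.]
\item As an operator on $\cL^2(\cI)$, $A$ has singular values at most $Cj^{-\nu/d}$. There are orthogonal projections $\Pi_K$ of rank $K$ in $\cH^m(\cI)$, not depending on $X$, with $\|b-\Pi_Kb\|_\Gamma\le CK^{-r/d}\|b\|_m$. In particular, $\mu_j\le Cj^{-2r/d}$.
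\item For small $h$ and all $b\in\cH^m(\cI)$,
\[
\|(\Id-P)Ab\|_{\PP}^2\le Ch^{2\nu}\|b\|^2\le C_0h^{2\nu}\langle T^{m/r}b,b\rangle_m .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:dual} and \ref{A2}, $\|b\|_\Gamma\le L\|E_\nu^*b\|_\nu$. By \ref{F1} and the product inequality for singular values, $E_\nu^*E_m$ has singular values $O(j^{-r/d})$. Part A follows on letting $\Pi_K$ project onto its first $K$ right singular vectors.

The first inequality of part B follows from \eqref{eq:dual} and \ref{F3}. For the second, \ref{A2} gives $|\langle g,b\rangle|\le L\|b\|_\Gamma\|g\|_{\cH^\nu(\R^d)}$ for $g\in\mathcal C_c^\infty(\cI)$. The Hahn--Banach theorem then yields $\|b\|_{-\nu}\le L\|b\|_\Gamma=L\|T^{1/2}b\|_m$. Let $E:\cH^m(\cI)\to\cH^m(\R^d)$ be the operator in \ref{F2}, and let $S_2$ be the Fourier multiplier $(1+|\omega|^2)^{-r/2}$. Then
\[
\|S_2Eb\|_{\cH^m(\R^d)}=\|Eb\|_{\cH^{-\nu}(\R^d)}\le C\|T^{1/2}b\|_m .
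\]
By \ref{F4} with $\theta=m/r$, we get $\|b\|\le\|Eb\|_{\cL^2(\R^d)}\le C\|T^{m/(2r)}b\|_m$.
\end{proof}

\begin{lemma}
\label{lem:2}
Assume \ref{A1} and \ref{A2}. Let $1\le k\le p$ and let the grid have at most $p$ points. Then there is a subspace $\mathcal V\subset\mathcal C_c^\infty(\cI)$ of dimension $2k$ on which
\[
\|b\|_m\le Ck^{m/d}\|b\|,\qquad\|b\|_\Gamma\ge ck^{-\nu/d}\|b\|,\qquad\|(\Id-P)Ab\|_{\PP}\ge cp^{-\nu/d}\|b\|.
\]
\end{lemma}

\begin{proof}
Fix $\phi\in\mathcal C_c^\infty((0,1)^d)$ with $0\le\phi\le1$ and $\phi=1$ on $[1/4,3/4]^d$. Let $\phi_Q$ be its rescaling to an open cube $Q$. If $g$ is a linear combination of the $\phi_Q$ over disjoint cubes of a common side $s\le1$, then
\begin{align}
\label{eq:bern}
\|g\|_{\cH^a(\R^d)}\le C_as^{-a}\|g\|_{\cL^2(\R^d)},\quad(a\ge0).
\end{align}
This follows by scaling for integer $a$, and then by H\"older's inequality in the Fourier domain for all $a$.

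Take $4k$ disjoint cubes of side $s\asymp k^{-1/d}$ in $\cI$. Among them we can choose $2k$ that contain at most $p/k$ grid points each. Let $\mathcal V$ be spanned by the corresponding $\phi_Q$. The first inequality is \eqref{eq:bern}. The second follows from \eqref{eq:dual} with $g$ proportional to $b$, because $\|b\|_{\HH}\le Cs^{-\nu}\|b\|$.

For the third, divide the central cube of each chosen $Q$, on which $\phi_Q=1$, into $\lceil(2p/k)^{1/d}\rceil^d$ equal cubes. Their side is of order $p^{-1/d}$, and at least half of them contain no grid point. Let $g_Q$ be the sum of the bumps on these empty cubes. Given $b=\sum c_Q\phi_Q$, put $g=\sum c_Qg_Q$. Then $g$ vanishes on the grid, $\|g\|\le\|b\|$ and $\langle g,b\rangle\ge cs^d\sum c_Q^2\ge c\|b\|^2$. By \ref{A2} and \eqref{eq:bern}, $\|g\|_{\HH}\le Cp^{\nu/d}\|b\|$. Now apply \eqref{eq:dual}.
\end{proof}

\subsection{Auxiliary Results on Gaussian Approximation}

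Fix $I>0$. For a bounded operator $B$ from $\cH^m(\cI)$ into a separable Hilbert space, let $\cG[B]$ be the experiment of observing $B\beta+(nI)^{-1/2}Z$. We use the following standard facts.
\begin{enumerate}[label=(G\arabic*), ref=(G\arabic*)]
\item \label{G1} $\TV\{N(a,\sigma^2\Sigma),N(a',\sigma^2\Id)\}\le|a-a'|/\sigma+C\|\Sigma-\Id\|_{\mathrm{HS}}$, in any dimension.
\item \label{G2} $\Delta(\cG[B],\cG[B'])\le R(nI)^{1/2}\|B-B'\|_{\op}$.
\item \label{G3} If $\|B'b\|\le\|Bb\|$ for all $b$, then $\delta(\cG[B],\cG[B'])=0$.
\end{enumerate}
Fact \ref{G1} follows from Pinsker's inequality and implies \ref{G2}. For \ref{G3}, write $B'=SB$ with a contraction $S$, apply $S$ to the observation and add independent noise with covariance $(\Id-SS^*)/(nI)$. In particular, $\cG_n(I)$ and $\cG[A]$ are equivalent.

The next lemma is a central limit theorem in total variation. Its proof combines Lindeberg's replacement scheme with a second moment calculation, in the spirit of \citet{Zhai18}.

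\begin{lemma}
\label{lem:3}
Let $K=o(n^{1/2})$. For each $n$, let $V,V_1,\ldots,V_n$ be i.i.d.\ in $\R^K$ with $\E|u^\top V|^{16}\le C$ for all unit vectors $u$. Suppose that
\[
n^{1/2}|\E V-a_n|\to0,\qquad K^{1/2}\|\Cov(V)-\sigma_n^2\Id\|_{\op}\to0,
\]
where $c\le\sigma_n\le C$. Then the sample mean satisfies $\overline V+n^{-5/8}Z\approx N(a_n,\sigma_n^2\Id/n)$.
\end{lemma}

\begin{proof}
Suppose first that $\E V=0$ and $\Cov(V)=\Id$, and let $N_0\ge cn^{3/4}$. We claim that
\begin{align}
\label{eq:clt}
\textstyle\sum_{i}V_i+N_0^{1/2}Z\approx N(0,(n+N_0)\Id).
\end{align}
Replace the $V_i$ one at a time by standard Gaussian vectors. After $i$ replacements the sum contains a Gaussian term with covariance $N\Id$, where $N=N_0+i$. The next replacement therefore costs at most $\TV(Z+N^{-1/2}V,Z+N^{-1/2}G)$, with $G$ standard Gaussian.

Relative to the law of $Z$, the vector $Z+x$ has density $\exp(x^\top z-|x|^2/2)$. Write this as
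\[
1+x^\top z+\tfrac12\{(x^\top z)^2-|x|^2\}+J_x(z).
\]
The polynomial part has the same expectation for $x=N^{-1/2}V$ and $x=N^{-1/2}G$. By the Hermite expansion, $\E\{J_x(Z)J_y(Z)\}=\sum_{l\ge3}(x^\top y)^l/l!$, which is at most $|x^\top y|^3$ when $|x|,|y|\le1$. For $|x|>1$ we have $\E|J_x(Z)|\le2+|x|^2\le3|x|^{16}$. Let $V'$ be an independent copy of $V$. Splitting according to whether $|V|^2\le N$, we get
\[
\E_Z\big|\E_VJ_{N^{-1/2}V}(Z)\big|\le\frac{(\E|V^\top V'|^3)^{1/2}}{N^{3/2}}+\frac{3\E|V|^{16}}{N^8}\le C\frac{K^{3/4}}{N^{3/2}}+C\frac{K^8}{N^8},
\]
since $\E|V^\top V'|^3\le C\E|V'|^3\le CK^{3/2}$. The same bound holds for $G$. The sum over the $n$ replacements is $O(K^{3/4}n^{-3/8}+n^{-1})=o(1)$, which proves \eqref{eq:clt}.

In general, center the $V_i$ and standardize them by $\Sigma=\Cov(V)$. The noise added to their sum then has covariance $n^{3/4}\Sigma^{-1}\ge cn^{3/4}\Id$. Adding further independent noise does not increase total variation, so \eqref{eq:clt} gives $\overline V+n^{-5/8}Z\approx N(\E V,(\Sigma+n^{-1/4}\Id)/n)$. Since $K^{1/2}n^{-1/4}\to0$, \ref{G1} completes the proof.
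\end{proof}

Lemma~\ref{lem:3} holds for arbitrary sequences of distributions, so it holds uniformly whenever its hypotheses do. To pass from local to global statements we use the two-stage argument of \citet{Nussbaum96}. Every experiment considered here is equivalent to the product of two independent \emph{halves}, with sample sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$ and the same grid.

\begin{lemma}
\label{lem:4}
Let $\mathcal D_n$ and $\mathcal D_n'$ be two such experiments, with a parameter $\theta$ in a separable metric space and possibly with nuisance parameters. Suppose that each half of each experiment has an estimator of $\theta$ whose error is uniformly $O_{\PP}(t_n)$. Suppose also that for every $\theta_*$ there are kernels from the halves of $\mathcal D_n$ to the halves of $\mathcal D_n'$ whose errors tend to zero uniformly over all pairs $(\theta,\theta_*)$ at distance at most $Mt_n$, for each fixed $M$. Then $\delta(\mathcal D_n,\mathcal D_n')\to0$.
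\end{lemma}

\begin{proof}
We may take the estimators to be countably valued. Compute $\theta_*$ from the first half of $\mathcal D_n$ and apply the corresponding kernel to the second half. By independence, the result is $\approx$ the product of the first half of $\mathcal D_n$ and the second half of $\mathcal D_n'$. Now compute a new $\theta_*$ from the second component and transform the first.
\end{proof}

When checking the hypotheses of Lemma~\ref{lem:4} we write $n$ for the size of a half, which affects only constants.

\subsection{Proof of Proposition~\ref{prop:1}}

For later use we prove the bound in four experiments: $\cE_{n,p}$ and $\cG[PA]$, and also $\cE_{n,\infty}$ and $\cG[A]$, for which we read $P=\Id$ and $h=0$.

In the regression experiments, $\widetilde X=\sum_j(PAe_j)e_j$ is an observable element of $\cH^m(\cI)$ with $\langle\widetilde X,b\rangle_m=PAb$. Put $\widehat{\mathcal M}=n^{-1}\sum_i\tanh(Y_i)\widetilde X_i$ and $\Psi_0(u)=\E\tanh(\epsilon_1+u)$. In the Gaussian experiments, let $\widehat{\mathcal M}$ be $A^*P$ applied to the observation and put $\Psi_0(u)=u$. In all cases $\widehat{\mathcal M}$ has covariance at most $CT/n$, and its mean $\mathcal M(\beta)$ satisfies
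\[
\langle\mathcal M(\beta),b\rangle_m=\E\{\Psi_0(A\beta)PAb\}.
\]
The derivative $\Psi_0'$ is continuous and takes values in $(0,1]$.

\mypar{Step 1: Identification.} Let $\beta,\beta'\in\cB$ and $b=\beta'-\beta$. By \ref{A3} and the inequalities of Cauchy--Schwarz and Chebyshev, there is a constant $M$ such that the event $\{|A\beta|\le M,|A\beta'|\le M\}$ contributes at least half of $\E(Ab)^2$. Hence $\E[\{\Psi_0(A\beta')-\Psi_0(A\beta)\}Ab]\ge c\|b\|_\Gamma^2$. Lemma~\ref{lem:1}B and Jensen's inequality give $\|(\Id-P)Ab\|_{\PP}\le Ch^\nu\|b\|_\Gamma^{m/r}$. By Young's inequality,
\begin{align}
\label{eq:ident}
\langle\mathcal M(\beta')-\mathcal M(\beta),b\rangle_m\ge c\|b\|_\Gamma^2-Ch^\nu\|b\|_\Gamma^{2-\nu/r}\ge\tfrac c2\|b\|_\Gamma^2-Ch^{2r}.
\end{align}

\mypar{Step 2: Estimation.} Let $\|x\|_*=\|(T+\tau_n^2\Id)^{-1/2}x\|_m$. By Lemma~\ref{lem:1}A and \eqref{eq:orders},
\[
\E\|\widehat{\mathcal M}-\mathcal M(\beta)\|_*^2\le\frac Cn\sum_j\frac{\mu_j}{\mu_j+\tau_n^2}\le\frac{Ck_n}{n}=C\tau_n^2.
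\]
Let $\widehat\beta_n$ minimize $\|\widehat{\mathcal M}-\mathcal M(\cdot)\|_*$ to within $\tau_n$ over a countable dense subset of $\cB$. As $\mathcal M$ is continuous, $\|\mathcal M(\widehat\beta_n)-\mathcal M(\beta)\|_*=O_{\PP}(\tau_n)$. For $b=\widehat\beta_n-\beta$, \eqref{eq:ident} now gives
\[
\|b\|_\Gamma^2\le Ch^{2r}+O_{\PP}(\tau_n)(\|b\|_\Gamma+2R\tau_n),
\]
and the result follows.

\subsection{Proof of Theorem~\ref{thm:1}}

In this subsection and the next, $I=I_f$. We begin with two lemmas.

\begin{lemma}
\label{lem:5}
Assume \ref{A4}, and put $s=f^{1/2}$ and $\Psi(u)=\E\psi(\epsilon_1+u)$. Then, for all real $u$:
\begin{enumerate}[label=\Alph*.]
\item $\psi(\epsilon_1)$ has moments of all orders, and $|\psi(x+u)|\le|\psi(x)|+C(1+|u|)$.
\item $\Psi(0)=0$, $\Psi'(0)=I$, $\Psi'$ is bounded and Lipschitz, and $|\E\psi^2(\epsilon_1+u)-I|\le C(|u|+|u|^3)$.
\item In $\cL^2(\R)$, $\|s(\cdot-u)-s\|\le C|u|$ and $\|s(\cdot-u)-s-u\psi s/2\|\le C|u|^{3/2}$.
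\end{enumerate}
\end{lemma}

\begin{proof}
The function $\psi_1$ is bounded, and $f$ has Gaussian tails if $c_f>0$. This gives part A. It also shows that $f'=-\psi f$ is integrable, and then that $f$ and $f'$ are bounded.

Next, $\Psi(0)=-\int f'=0$ and
\[
\Psi'(u)=-\int\psi(x)f'(x-u)\dd x=c_f+\int f(x-u)\dd\psi_1(x).
\]
This proves the statements on $\Psi'$. The function $u\mapsto\int\psi^2(x)f(x-u)\dd x$ is absolutely continuous with derivative $\E\{\psi^2(\epsilon_1+u)\psi(\epsilon_1)\}=O(1+u^2)$, which completes part B.

The first bound in part C holds because $s'=-\psi s/2\in\cL^2(\R)$. Bounded variation gives $\int|\psi_1(x+u)-\psi_1(x)|^2\dd x\le C|u|$. Moreover, $s$ is bounded, and both $s$ and $c_fxs(x)$ belong to $\cH^1(\R)$. It follows that $\|s'(\cdot+u)-s'\|\le C|u|^{1/2}$. Integrating in $u$ gives the second bound.
\end{proof}

\begin{lemma}
\label{lem:6}
Assume \ref{A4}. Let $K=o(n^{1/2})$ and $t=o(n^{-1/3})$. Let $\zeta\in\R^K$ have orthonormal coordinates whose span satisfies the inequalities in \ref{A3}. Then there is a kernel that transforms $N(\eta,\Id/(nI))$ into $n$ independent copies of $(\zeta,\eta^\top\zeta+\epsilon_1)$, with an error tending to zero uniformly over $|\eta|\le t$.
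\end{lemma}

\begin{proof}
Following a classical idea of Le Cam, we approximate the model by an exponential family. We may assume that $t\ge n^{-1/2}$. Let $\PP_\eta$ be the law of one observation $(\zeta,y)$, and put
\[
V=\psi(y)\zeta\,1\{|\psi(y)\zeta|\le n^{1/3}\},\qquad w=\eta^\top V,\qquad \dd\mathbb Q_\eta=\frac{e^w}{\E_0e^w}\dd\PP_0.
\]
Under $\PP_0$ the truncation is active with probability $O(n^{-q/12})$ for every $q$. For unit vectors $u$, it therefore changes $u^\top\psi(y)\zeta$ by $O(n^{-1})$ in $\cL^2(\PP_0)$. For large $n$ we have $|w|\le1$ and $\E_0e^w=1+O(t^2)$, so that
\begin{align}
\label{eq:tilt}
\dd\mathbb Q_\eta/\dd\PP_0=1+w+O(w^2+t^2),\qquad(\dd\mathbb Q_\eta/\dd\PP_0)^{1/2}=1+w/2+O(w^2+t^2).
\end{align}
By Lemma~\ref{lem:5}C, the squared Hellinger distance between $\PP_\eta$ and $\mathbb Q_\eta$ is at most $C\E|\eta^\top\zeta|^3+Ct^4\le Ct^3$. Since $nt^3\to0$, we get $\PP_\eta^n\approx\mathbb Q_\eta^n$.

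Adjoin to $\mathbb Q_\eta^n$ an independent observation $V_0\sim N(n^{-1/4}\eta,n^{-5/4}\Id)$. The joint likelihood ratio is proportional to $\exp(n\eta^\top S)$ with $S=\overline V+V_0$. Hence the conditional law of the $n$ observations given $S$ has a version $\mathsf K$ that does not depend on $\eta$.

By \eqref{eq:tilt}, under $\mathbb Q_\eta$ the vector $V$ has mean $I\eta+O(t^2)$ and covariance $I\,\Id+O(t)$ in operator norm. Its one-dimensional marginals have bounded moments because $\dd\mathbb Q_\eta/\dd\PP_0$ is bounded. As $n^{1/2}t^2\to0$ and $K^{1/2}t\to0$, Lemma~\ref{lem:3} and \ref{G1} give
\[
S\approx N\big((I+n^{-1/4})\eta,\ I\,\Id/n\big)\approx(I+n^{-1/4})W,\qquad W\sim N(\eta,\Id/(nI)).
\]
The required kernel applies $\mathsf K$ to $(I+n^{-1/4})W$.
\end{proof}

We now prove the theorem. Clearly $\delta(\cE_{n,\infty},\cE_{n,p})=0$. By the triangle inequality, it suffices to show that each experiment in the chain $\cE_{n,p}$, $\cG[PA]$, $\cG[A]$, $\cE_{n,\infty}$ can asymptotically simulate the next.

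\mypar{Step 1: Thinning the grid.} Put $h'=\max\{h,(p_n^\star)^{-1/d}/\log n\}$. A maximal $h'$-separated subset of the grid has fill distance at most $2h'$ and at most $C(h')^{-d}$ points. We discard the other points and write $h$ for $2h'$. By \eqref{eq:orders}, we may thus assume that
\begin{align}
\label{eq:thin}
h^dp_n^\star\to0\quad\text{and}\quad p\le Ch^{-d}=o(n^{1/2}).
\end{align}
Since $k_n\le h^{-d}$ for large $n$ and $2\nu>d$, this implies
\begin{align}
\label{eq:small}
h^r\le\tau_n,\qquad n^{1/2}\tau_n(h^\nu+\tau_n)\to0,\qquad p^{1/2}(h^\nu+\tau_n)\to0.
\end{align}
By the proof of Proposition~\ref{prop:1}, all four experiments have estimators with $\|\cdot\|_\Gamma$-error $O_{\PP}(\tau_n)$. In Steps 2 and 4, Lemma~\ref{lem:4} therefore allows us to assume that a $\beta_*\in\cB$ with $\|\beta-\beta_*\|_\Gamma\le M\tau_n$ is known.

\mypar{Step 2: From $\cE_{n,p}$ to $\cG[PA]$.} Let the coordinates of $\xi$ form an orthonormal basis of $P\cS$, and put $\vartheta(\beta)=\E\{\xi A\beta\}$. Then $\cG[PA]$ is equivalent to observing $N(\vartheta(\beta),\Id/(nI))$. Write $D=(\Id-P)A\beta_*$ and $U=A(\beta-\beta_*)$, so that $\|D\|_{\PP}\le Ch^\nu$ and $\|U\|_{\PP}\le M\tau_n$. The vector
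\[
V=\psi(Y-PA\beta_*)\,\xi=\psi(\epsilon+D+U)\,\xi
\]
is observable. By Lemma~\ref{lem:5}A and \ref{A3}, it satisfies the moment condition of Lemma~\ref{lem:3}. By Lemma~\ref{lem:5}B,
\[
|\Psi(D+U)-\Psi(D)-IU|\le C|U|(|D|+|U|).
\]
Multiply by $|u^\top\xi|$ for a unit vector $u$, and use H\"older's inequality and \ref{A3}. This gives
\[
\big|\E V-\E\{\Psi(D)\xi\}-I\{\vartheta(\beta)-\vartheta(\beta_*)\}\big|\le C\tau_n(h^\nu+\tau_n).
\]
In the same way, Lemma~\ref{lem:5}B shows that $|\E(u^\top V)^2-I|$ and $|\E u^\top V|$ are at most $C(h^\nu+\tau_n)$. Hence $\|\Cov(V)-I\,\Id\|_{\op}\le C(h^\nu+\tau_n)$. By \eqref{eq:small} and Lemma~\ref{lem:3},
\[
\vartheta(\beta_*)+I^{-1}\big[\overline V+n^{-5/8}Z-\E\{\Psi(D)\xi\}\big]\approx N(\vartheta(\beta),\Id/(nI)).
\]
The left side can be computed without knowing $\beta$. Thus $\delta(\cE_{n,p},\cG[PA])\to0$.

\mypar{Step 3: From $\cG[PA]$ to $\cG[A]$.} The operator $\widetilde T=A^*PA$ need not commute with $T$, so we bound it from below by a function of $T$. Lemma~\ref{lem:1}B states that $T-\widetilde T\le C_0h^{2\nu}T^{m/r}$. Define
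\[
w(\mu)=\min\{1/2,\ C_0h^{2\nu}\mu^{-\nu/r}\}.
\]
If $w(\mu)=1/2$, then $\mu\le Ch^{2r}$. So $C_0h^{2\nu}\mu^{m/r}\le\mu w(\mu)+\lambda$ for all $\mu>0$, where $\lambda=Ch^{2r}$. Consequently,
\[
\widetilde T+\lambda\Id\ge T':=T-Tw(T).
\]
We have $\|(\widetilde T+\lambda\Id)^{1/2}-\widetilde T^{1/2}\|_{\op}\le\lambda^{1/2}$, and $n\lambda\to0$ because $h^dn^{d/(2r)}\to0$. By \ref{G2} and \ref{G3}, $\cG[PA]$ asymptotically simulates $\cG[(T')^{1/2}]$. With $w_j=w(\mu_j)$, the observations in the latter are
\[
\{\mu_j(1-w_j)\}^{1/2}\langle\beta,e_j\rangle_m+(nI)^{-1/2}Z_j .
\]

Divide the $j$th observation by $(1-w_j)^{1/2}$ if $\mu_j\ge\tau_n^2$, and leave it unchanged otherwise. By \ref{G1}, the squared total variation distance of the result from \eqref{eq:seq} is at most
\[
C\sum_{j:\,\mu_j\ge\tau_n^2}w_j^2+Cn\sup_{\mu<\tau_n^2}\mu w^2(\mu).
\]
The sum has at most $Ck_n$ terms, each at most $Ch^{4\nu}k_n^{4\nu/d}$. It is therefore bounded by
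\[
C\big(h^dk_n^{1+d/(4\nu)}\big)^{4\nu/d}\to0.
\]
If $m\ge\nu$, the bound $\mu w^2(\mu)\le Ch^{4\nu}\mu^{1-2\nu/r}$ is non-decreasing in $\mu$. Since $n\tau_n^2=k_n$, the second term then obeys the same estimate as the first. If $m<\nu$, then $w^2(\mu)\le w^{r/\nu}(\mu)\le Ch^{2r}/\mu$, and the second term is $O(nh^{2r})=o(1)$. Thus $\delta(\cG[PA],\cG[A])\to0$.

\mypar{Step 4: From $\cG[A]$ to $\cE_{n,\infty}$.} Put $\zeta_j=\mu_j^{-1/2}Ae_j$ and $\eta_j=\mu_j^{1/2}\langle\beta-\beta_*,e_j\rangle_m$. The $\zeta_j$ are orthonormal, $\sum_j\eta_j^2\le M^2\tau_n^2$, and
\[
Y-A\beta_*=\sum_j\eta_j\zeta_j+\epsilon .
\]
Let $K=\lceil n^{d/(2r)}\log n\rceil=o(n^{1/2})$. Then $n\sum_{j>K}\eta_j^2\le4R^2n\mu_{K+1}\to0$. By the first bound in Lemma~\ref{lem:5}C, deleting the terms with $j>K$ changes the law of the sample by $o(1)$.

From \eqref{eq:seq} and $\beta_*$ we obtain an observation from $N((\eta_j)_{j\le K},\Id/(nI))$. Since $\tau_n=o(n^{-1/3})$, Lemma~\ref{lem:6} transforms it into a sample from the regression on $(\zeta_j)_{j\le K}$. Draw each $X_i$ from the conditional law of $X$ given these $K$ regressors, and add $\langle X_i,\beta_*\rangle$ to the response. This shows that $\delta(\cG[A],\cE_{n,\infty})\to0$ and completes the proof.

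\subsection{Proof of Theorem~\ref{thm:2}}

Theorem~\ref{thm:1}, applied to any sufficiently fine grid, gives $\Delta(\cE_{n,\infty},\cG[A])\to0$. It is therefore enough to bound $\delta(\cE_{n,p},\cG[A])$ from below. We do so by giving a prior on $\cB$ and a zero-one loss whose Bayes risks in the two experiments differ. Since $X$ is Gaussian, $(\Id-P)A\beta$ is independent of the grid values.

\mypar{Case 1: $m\le\nu$.} Here $p_n^\star=n^{d/(2r)}$. Apply Lemma~\ref{lem:2} with both $k$ and $p$ replaced by $p+1$. As $PA$ has rank at most $p$, there is a plane on which $PAb=0$ and $\|b\|_m\le Cp^{r/d}\|b\|_\Gamma$. So $\cB$ contains a circle in this plane with $\|\cdot\|_\Gamma$-radius $\varrho=cp^{-r/d}$. All points of the circle give the same distribution in $\cE_{n,p}$.

Put the uniform prior on $N$ equally spaced points of the circle, and let the task be to identify the true point. In $\cE_{n,p}$ the probability of success is $1/N$. In $\cG[A]$ it equals $\Phi((nI)^{1/2}\varrho)$ for $N=2$, and it tends to one for each fixed $N$ if $n^{1/2}\varrho\to\infty$. Since $n^{1/2}\varrho=c(p_n^\star/p)^{r/d}$, both assertions follow.

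\mypar{Case 2: $m>\nu$.} Here $p_n^\star=k_n^{1+d/(4\nu)}$. Add to the design a regular grid of order $p_n^\star/\log n$ points. This can only decrease the deficiency, and it changes $p/p_n^\star$ by $o(1)$. We may thus assume that $p\ge k_n$ and $h^dk_n\to0$.

\mypar{Step 1: The prior.} Let $k=\lfloor c_1k_n\rfloor$ for a small constant $c_1>0$. Intersect the space in Lemma~\ref{lem:2} with the $\cL^2(\cI)$-orthogonal complement of the first $k$ right singular vectors of $A$. By Lemma~\ref{lem:1}A, the intersection contains a $k$-dimensional space on which $\|b\|_\Gamma\asymp k^{-\nu/d}\|b\|$. Choose a basis $b_1,\ldots,b_k$ of this space such that the $Ab_j$ are orthonormal and the $(\Id-P)Ab_j$ are orthogonal, with squared norms $q_j$. Lemmas~\ref{lem:2} and~\ref{lem:1}B give
\begin{align}
\label{eq:q}
q:=c(k/p)^{2\nu/d}\le q_j\le C(h^dk)^{2\nu/d}\to0.
\end{align}
Let $\beta=(nI)^{-1/2}\sum_j\theta_jb_j$ with $\theta\sim N(0,\Id)$. On the event $\{|\theta|^2\le4k\}$ we have $\|\beta\|_m\le Ck^{r/d}(k/n)^{1/2}$, which is at most $R$ if $c_1$ is small. This event has probability tending to one, so conditioning the prior on it changes all Bayes risks by $o(1)$.

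\mypar{Step 2: The information in the grid.} The variables $\xi_j=(1-q_j)^{-1/2}PAb_j$ are orthonormal. The remaining elements of an orthonormal basis of $P\cS$ are independent of $(\xi_1,\ldots,\xi_k,Y)$ and carry no information. Put $v(\theta)=(\sum_jq_j\theta_j^2)^{1/2}$. In distribution,
\[
Y=(nI)^{-1/2}\Big\{\sum_{j=1}^k(1-q_j)^{1/2}\theta_j\xi_j+v(\theta)\xi_0\Big\}+\epsilon,
\]
where $\xi_0$ is an unobserved standard Gaussian variable, independent of the rest. Revealing $\xi_0$ can only help. It yields a regression on $k+1$ orthonormal Gaussian variables whose coefficient vector has length $(nI)^{-1/2}|\theta|\le C\tau_n$. By Lemma~\ref{lem:6}, this regression can be asymptotically simulated from
\[
W_j'=(1-q_j)^{1/2}\theta_j+Z_j\quad(j=1,\ldots,k),\qquad W_0'=v(\theta)+Z_0 .
\]
By the Gaussian Poincar\'e inequality, $v(\theta)$ has variance at most $\max_jq_j\to0$. Replacing $v(\theta)$ by its expectation therefore changes the joint law of $(\theta,W')$ by $o(1)$. After this replacement $W_0'$ carries no information.

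\mypar{Step 3: The decision problem.} The task is to find $a\in\R^k$ with $2|a-\theta|^2\le k(1+q/4)$. In $\cG[A]$ we observe $\theta+Z$, and the rule $a=(\theta+Z)/2$ succeeds with probability $\PP\{\chi_k^2\le k(1+q/4)\}$.

Given $W_1',\ldots,W_k'$, the $\theta_j$ are independent Gaussian variables with variances $1/(2-q_j)\ge1/(2-q)$. By Anderson's inequality, the best rule is the posterior mean. Its probability of success is at most
\[
\PP\{\chi_k^2\le k(1+q/4)(1-q/2)\}\le\PP\{\chi_k^2\le k(1-q/4)\}.
\]
We conclude that
\[
\delta(\cE_{n,p},\cG[A])\ge\PP\{|\chi_k^2-k|<kq/4\}-o(1).
\]
By \eqref{eq:q}, $k^{1/2}q\ge c(p_n^\star/p)^{2\nu/d}$. Both assertions now follow from the central limit theorem for $\chi_k^2$.

\subsection{Proof of Theorem~\ref{thm:3}}

From now on $I=I_\alpha$. We use the following known bound \citep[Section 4.7]{Vershynin18}. If $\widehat\Sigma$ is the sample second moment matrix of $N\ge K$ observations from a non-singular $N(0,\Sigma)$ in $\R^K$, then, uniformly in $\Sigma$,
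\begin{align}
\label{eq:cov}
\|\Sigma^{-1/2}\widehat\Sigma\Sigma^{-1/2}-\Id\|_{\op}=O_{\PP}\big((K/N)^{1/2}\big).
\end{align}

\begin{lemma}
\label{lem:7}
Let $K=o(n^{1/2})$. Suppose that we observe $n$ independent copies of $(x,Y)$ with
\[
Y=x^\top\vartheta+v^{1/2}Z_0+\epsilon,
\]
where $x\sim N(0,\Sigma)$ in $\R^K$, $Z_0\sim N(0,1)$ and $\epsilon\sim F\in\mathcal F_\alpha$ are independent. Suppose that $|\vartheta|\le C$ and that $K^{1/2}(v+\|\Sigma-\Id\|_{\op})\to0$ uniformly. Then there is a kernel, not depending on $(\vartheta,\Sigma,v,F)$, whose output is $\approx N(\vartheta,\Id/(nI_\alpha))$.
\end{lemma}

\begin{proof}
For $\vartheta_*\in\R^K$, put $\eta=\vartheta-\vartheta_*$ and $e=Y-x^\top\vartheta_*$, and define $a=\PP(|e|<\gamma)$ and $b=\E\psi_\alpha^2(e)$. Gaussian integration by parts in $x$ gives
\begin{align}
\label{eq:stein}
\E\{\psi_\alpha(e)x\}=a\Sigma\eta,
\end{align}
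whatever $F$ may be. Let $t=(K/n)^{1/2}$. For $\vartheta_*=0$, the Gaussian component of $F$ ensures that $a\ge c$. Replace $a$, $\Sigma$ and the left side of \eqref{eq:stein} by their sample versions and solve for $\eta$. By \eqref{eq:cov}, this estimates $\vartheta$ with error $O_{\PP}(t)$. The target experiment has such an estimator too. By Lemma~\ref{lem:4}, we may therefore assume that $|\eta|\le Mt$ for a known $\vartheta_*$.

The residual $e$ is the sum of $\epsilon$ and an independent centered Gaussian variable with variance $w=v+\eta^\top\Sigma\eta=o(K^{-1/2})$. The function $f_\alpha-(1-\alpha)\varphi$ is non-negative, has mass $\alpha$ and vanishes on $[-\gamma,\gamma]$, so $I_\alpha=(1-\alpha)\E\psi_\alpha^2(Z_0)+\alpha\gamma^2$. For every $F\in\mathcal F_\alpha$ we thus have
\begin{equation}
\label{eq:saddle}
\begin{aligned}
a&\ge(1-\alpha)\PP\{(1+w)^{1/2}|Z_0|<\gamma\}\ge I_\alpha-Cw,\\
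c\le b&\le(1-\alpha)\E\psi_\alpha^2((1+w)^{1/2}Z_0)+\alpha\gamma^2\le I_\alpha+Cw.
\end{aligned}
\end{equation}

Use $\lceil n^{3/4}\rceil$ observations to form the sample versions $\widehat a$ and $\widehat b$. With probability tending to one uniformly, both are within $n^{-1/4}=o(K^{-1/2})$ of their targets. Condition on such values, and put $\widehat\sigma^2=\widehat b/\widehat a^2$. On the remaining $n'$ observations, compute $V=\psi_\alpha(e)x/\widehat a$.

By \eqref{eq:stein}, $|\E V-\eta|=o(tK^{-1/2})=o(n^{-1/2})$. The function $\psi_\alpha^2$ is Lipschitz and $e-x^\top\eta$ is independent of $x$. Hence $\E\{\psi_\alpha^2(e)xx^\top\}=b\Sigma+O(t)$ in operator norm. As $K^{1/2}t\to0$, we get $\|\Cov(V)-\widehat\sigma^2\Id\|_{\op}=o(K^{-1/2})$. Lemma~\ref{lem:3} now gives
\[
\vartheta_*+\overline V+(n')^{-5/8}Z\approx N(\vartheta,\widehat\sigma^2\Id/n').
\]
By \eqref{eq:saddle}, $n\widehat\sigma^2/n'\le I_\alpha^{-1}+o(K^{-1/2})$. Add to each coordinate independent Gaussian noise with variance $\max\{0,(nI_\alpha)^{-1}-\widehat\sigma^2/n'\}$. The total variance is then $(nI_\alpha)^{-1}\{1+o(K^{-1/2})\}$, and \ref{G1} finishes the proof.
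\end{proof}

To prove part $(i)$ of the theorem, thin the grid so that \eqref{eq:thin} holds. In the notation of Step 2 of the proof of Theorem~\ref{thm:1}, apply Lemma~\ref{lem:7} with $x=\xi$, $\Sigma=\Id$, $\vartheta=\vartheta(\beta)$ and $v=\|(\Id-P)A\beta\|_{\PP}^2\le Ch^{2\nu}$. Its output is $\approx\cG[PA]$, which Step 3 of that proof transforms into $\cG_n(I_\alpha)$. This is the required kernel.

It follows that the minimax risk with grid values and $F\in\mathcal F_\alpha$ is at most $\mathcal R_n(\ell,X)+o(1)$, uniformly in $\ell$. By Theorem~\ref{thm:1} with $f=f_\alpha$, the minimax risk with complete curves and error density $f_\alpha$ is at least $\mathcal R_n(\ell,X)-o(1)$. All the minimax risks in the statement lie between these two.

For part $(ii)$, apply the proof of Theorem~\ref{thm:2} with $f=f_\alpha$. It provides a prior, a loss $\ell$ and a rule in $\cG_n(I_\alpha)$ whose Bayes risk is smaller than that of every rule in $\cE_{n,p}$ by at least some $c>0$, for large $n$. Let $\mathcal R(\beta)$ be the risk function of this rule, and put
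\[
\ell'(\beta,a)=\{1+\ell(\beta,a)-\mathcal R(\beta)\}/2 .
\]
Then $\mathcal R_n(\ell',X)\le1/2$, whereas every rule based on the grid has maximal $\ell'$-risk at least $(1+c)/2$.

\subsection{Proof of Theorem~\ref{thm:4}}

Steps 1--3 prove part $(i)$, and all bounds in them are uniform over $\mathcal C_L$. Step 4 proves part $(ii)$.

\mypar{Step 1: Regressors that do not use the covariance.} For a function $g$, let $g^\circ$ be the interpolant of its grid values with minimal $\|\cdot\|_\nu$-norm. The map $g\mapsto g^\circ$ is linear in the grid values and is an orthogonal projection on $\cH^\nu(\cI)$. Arguing as for \eqref{eq:dual} and using \ref{F3}, we get
\[
\|\langle X-X^\circ,b\rangle\|_{\PP}=\sup_{\|g\|_{\HH}\le1}\langle g-g^\circ,b\rangle\le Ch^\nu\|b\|.
\]
Let $K=\lceil n^{d/(2r)}\log n\rceil$, which is $o(n^{2/5})$ because $4r>5d$. Let $b_1,\ldots,b_K$ be an orthonormal basis of the range of $\Pi_K$ in Lemma~\ref{lem:1}A. Define
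\[
x_j=\langle X^\circ,b_j\rangle+n^{-1}Z_j,\qquad\theta_j(\beta)=\langle\beta,b_j\rangle_m,\qquad B\beta=x^\top\theta(\beta).
\]
The noise $Z_j$ is drawn afresh for each observation and serves only to make $\Sigma=\Cov(x)$ non-singular. As operators from $\cH^m(\cI)$ into the square integrable random variables, $A$ and $B$ satisfy
\begin{align}
\label{eq:AB}
\|A-B\|_{\op}\le C(h^\nu+K^{-r/d}+n^{-1})=o(n^{-1/2}).
\end{align}

\mypar{Step 2: Standardization.} Compute $\widehat\Sigma$ from the first $\lceil n^{4/5}\rceil$ observations. Choose a symmetric invertible matrix $H$ with rational entries such that $\|H^{-1}\widehat\Sigma H^{-1}-\Id\|_{\op}\le1/n$. By \eqref{eq:cov}, the matrix $\Sigma'=H^{-1}\Sigma H^{-1}$ satisfies
\[
K^{1/2}\|\Sigma'-\Id\|_{\op}=O_{\PP}(Kn^{-2/5})=o_{\PP}(1).
\]
We may therefore condition on a value of $H$ for which the left side is below a fixed null sequence.

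Regress the Gaussian variable $A\beta$ on $x'=H^{-1}x$. This gives $A\beta=(x')^\top\vartheta+v^{1/2}Z_0$ with $Z_0$ independent of $x'$. By \eqref{eq:AB}, we have $|\vartheta|\le C$, $v=o(1/n)$ and $|\vartheta-H\theta(\beta)|=o(n^{-1/2})$. Apply Lemma~\ref{lem:7} to the remaining observations. The fraction set aside is $O(n^{-1/5})=o(K^{-1/2})$, so by \ref{G1} the output is
\begin{align}
\label{eq:NH}
\approx N\big(H\theta(\beta),\ \Id/(nI_\alpha)\big).
\end{align}

\mypar{Step 3: The decision rule.} The experiment \eqref{eq:NH} involves no unknown quantity other than $\beta$. Given $\ell$, apply a rule that is minimax for it up to $1/n$. This defines a measurable procedure, since $H$ takes countably many values.

It remains to bound the minimax risk of \eqref{eq:NH}. Multiplying its observation by $(\Sigma')^{1/2}$ gives, by \ref{G1}, a vector that is $\approx N((\Sigma')^{1/2}H\theta(\beta),\Id/(nI_\alpha))$. Since $|(\Sigma')^{1/2}H\theta(b)|=\|Bb\|_{\PP}$ for all $b$, this last experiment is equivalent to $\cG[B]$ by \ref{G3}. By \eqref{eq:AB} and \ref{G2}, $\Delta(\cG[B],\cG[A])\to0$. Hence the minimax risk of \eqref{eq:NH} is at most $\mathcal R_n(\ell,X)+o(1)$, uniformly in $\ell$. This proves part $(i)$.

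\mypar{Step 4: The lower bound.} Fix $X\in\mathcal C_{L/2}$. Lemma~\ref{lem:2} with $k=1$ gives a function $b$ with $\|b\|_m=R/2$, $\|b\|_\Gamma\ge c$ and $\|(\Id-P)Ab\|_{\PP}\ge cp^{-\nu/d}$. By \eqref{eq:dual}, there is a $g\in\HH$ that vanishes on the grid and satisfies $\langle g,b\rangle=1$ and $\|g\|_{\HH}\le Cp^{\nu/d}\le Cn^{1/2}$. For a small constant $c_2>0$, put
\[
u=c_2n^{-1/2},\qquad X'=X+u\langle X,b\rangle g .
\]
For $U\in\cS$ we have $\E\{UX'(\cdot)\}=(\Id+J)g_U$, where $Jg_U=u\langle g_U,b\rangle g$. The norm of $J$ on $\HH$ is at most $u\|b\|_\Gamma\|g\|_{\HH}\le1/2$ if $c_2$ is small. So $X'$ has the same reproducing kernel Hilbert space as $X$, with a norm that differs by a factor of at most two. Hence $X'\in\mathcal C_L$.

The processes $X$ and $X'$ agree on the grid, and $\langle X',b\rangle=\langle X,(1+u)b\rangle$. The recorded data therefore have the same distribution under $(X',b)$ and under $(X,(1+u)b)$. Let $\ell$ be the zero-one loss for testing $b$ against $(1+u)b$, with zero loss at all other parameters. Every rule based on the grid has risk at least $1/2$ under one of these two configurations. On the other hand,
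\[
\max\{\mathcal R_n(\ell,X),\mathcal R_n(\ell,X')\}\le\Phi\big(-u(nI_\alpha)^{1/2}\|b\|_\Gamma/2\big)\le1/2-c .
\]
This proves part $(ii)$.

\end{document}
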